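\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\ur}{\underline{\rho}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{When Does It Pay to Split a Shifted Cluster?\\
Sharp Global Split Certificates for Structured Transports}
\author{Claude}
\date{Autonomous unpublished manuscript}

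\begin{document}
\maketitle

\begin{abstract}
A cluster served by one representative may be better served by several once its distribution shifts. Bayati, Salapaka and Talebi gave a two-variable semidefinite program (SDP) for the smallest shift, with displacements in a prescribed subspace, that raises the top covariance eigenvalue to \(T/2\). Below this radius, \(k\) coincident representatives remain a \emph{local} minimum of the deterministic annealing free energy at temperature \(T\). We strengthen the guarantee to \emph{global} optimality. For \(k=2\), their radius is the exact global radius of every distribution. For \(k\ge3\) it can be too large, by a factor of order \(\sqrt k\). We prove that the best global radius that can be certified from the covariance is given by their SDP with \(T/2\) replaced by \(T\log\frac{k}{k-1}\). We extend the certificate to splits that must recover a fixed price, through SDPs for sums of eigenvalues. These results rest on a closed formula for the largest drop in free energy that a given covariance allows, which we derive from an inequality between conditional entropy and \(\chi^2\)-information. Finally, for every fixed \(k\ge3\), the global radius of an individual distribution is NP-hard to approximate within any factor.
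\end{abstract}

\section{Introduction}

A clustering is usually computed once and then used while the underlying population drifts. Its user would like to know how large a drift can be ignored. \citet{bst} formalize this within deterministic annealing (DA), where a temperature \(T\) sets the resolution and a \emph{free energy} scores each placement of the representatives \citep{rose98}. They put \(k\ge2\) representatives at the mean of a cluster and test the Hessian of the free energy there. The test is passed when the covariance satisfies \(\lambda_{\max}<T/2\), whatever the value of \(k\). Their main theorem computes, by an SDP in two scalar variables, the Wasserstein distance from the cluster to the nearest distribution that fails the test, when points may move only along a subspace \(\U\).

The Hessian sees only small separations of the representatives. It says nothing about sending one representative to a distant group of points, although a user who reclusters is free to do so. Whether a split pays is a question about the global minimum of a nonconvex function. We therefore ask: \emph{How far can a cluster shift before any placement of \(k\) representatives does better than leaving them all at its mean?}

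The answer depends on \(k\) through the constants
\begin{equation}
\label{eq:ck}
c_2:=\tfrac12,\qquad c_k:=\log\frac{k}{k-1}\quad(k\ge3).
\end{equation}
We show that \(\lambda_{\max}\le c_kT\) forces the coincident configuration to be globally optimal, and that no weaker condition on the covariance does. The obstruction for \(k\ge3\) is simple. Giving one representative to a rare, distant group can remove almost all of the variance in one direction, while the assignment entropy of the other points falls only from \(\log k\) to \(\log(k-1)\). Most of the work lies in showing that nothing does better. We obtain four results.

\begin{enumerate}
\item \textbf{Exact worst-case gain.}
For all \(k\), \(T\) and \(C\), we find in closed form the supremum, over distributions with covariance \(C\), of the free energy saved by splitting (Proposition~\ref{prop:gain}).

\item \textbf{Global split radius.}
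For every \(k\), a two-variable SDP gives the largest radius of global optimality that is valid for all clusters with a given covariance. For \(k=2\) it is exact for each cluster and coincides with the SDP of \citet{bst}, so their theorem holds with a stronger conclusion (Theorem~\ref{thm:main}(a),(b)).

\item \textbf{Splits with a price.}
If a split must save more than a price \(\kappa\), several eigenvalues matter, and the certificate becomes a minimum of at most \(k-1\) SDPs. It is exact for \(k=2\). For \(k\ge3\) it is exact for an explicit range of prices, and for all prices if the cluster is stable and \(\dim\U\le k-2\). In the remaining cases we prove exactness only up to a change of \(T/5\) in the price (Theorem~\ref{thm:main}(c)).

\item \textbf{Hardness beyond two representatives.}
For each fixed \(k\ge3\), it is NP-hard to decide whether the global radius of a given finite distribution is zero (Theorem~\ref{thm:hard}). Unless P\(=\)NP, an efficient certificate that is exact for each cluster therefore exists only for \(k=2\).
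\end{enumerate}

\paragraph{Related work.}
The transport model, the moment variables and the two-variable SDP are due to \citet{bst}, and the local criterion is due to \citet{rose98}. It has long been understood that a bifurcation is not the only way for new clusters to appear. \citet{rose94} discusses reproduction points that grow from zero mass, and the mean-field Potts model has a discontinuous transition with three or more states \citep{ellis}. We are not aware of an earlier sharp covariance condition for global optimality. As \(T\downarrow0\), Proposition~\ref{prop:gain} reduces to the spectral bound for \(k\)-means \citep{zha,ding}. Minimizing the \(k\)-means objective is NP-hard \citep{aloise}; our hardness result concerns whether the trivial solution is optimal at a positive temperature. \citet{malik} design representatives that are robust over a Wasserstein ball.

Our entropy inequality is in the tradition of information diagrams \citep{ht} and of bounds based on \(\chi^2\)-information and its spectral components \citep{calmon,sason}. One step of its proof uses the optimal quadratic lower bound on binary relative entropy \citep{hoeffding,ow}, together with the reduction to two-valued densities used by \citet{ds}. For unrestricted shifts, \citet{wang} compute the worst-case variance in a fixed subspace. Lemma~\ref{lem:kyfan} treats structured shifts and optimizes over the subspace. It uses the completion of squares familiar from robust control \citep{petersen} and the variational description of eigenvalue sums \citep{overton}.

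\paragraph{Notation.}
Logarithms are natural and \(t_+=\max\{t,0\}\). All distributions \(q\) on \(\R^d\) have finite second moments, with mean \(\mu(q)\) and covariance \(C(q)\). The eigenvalues of \(C\succeq0\) are \(\lambda_1(C)\ge\lambda_2(C)\ge\cdots\), padded with zeros. For real \(r\ge0\), let
\[
\Lambda_r(C):=\max\{\tr(QC):0\preceq Q\preceq I,\ \tr Q\le r\}.
\]
This is the sum of the \(r\) largest eigenvalues when \(r\) is an integer, and it is affine in \(r\) between integers. We write \(H\) for Shannon entropy, \(h(t)=H(t,1-t)\), and \(\KL\) for relative entropy, with scalar arguments standing for Bernoulli laws.

\section{Background and Problem Formulation}

\paragraph{Free energy and global stability.}
Fix \(T>0\). For \(Y=(y_1,\dots,y_k)\), the DA free energy is
\[
\F_T(Y;q):=-T\int\log\Bigl(\sum_{j=1}^ke^{-\|x-y_j\|^2/T}\Bigr)\,q(dx).
\]
The configuration \(Y_\mu=(\mu(q),\dots,\mu(q))\) is stationary. Its Hessian is positive definite if \(\lambda_1(C(q))<T/2\), in which case \(q\) is called \emph{stable}, and has a negative eigenvalue if \(\lambda_1(C(q))>T/2\) (\citealp{rose98}; \citealp[Lemma~2]{bst}).

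\begin{definition}[Global stability]
The \emph{gain} of \(q\) with \(k\ge2\) representatives is
\[
\G_k(q):=\F_T(Y_\mu;q)-\inf_Y\F_T(Y;q)\ge0.
\]
We call \(q\) \emph{globally stable} for \(k\) representatives if \(\G_k(q)=0\).
\end{definition}

Let \(X\sim q\). An \emph{assignment} is a random probability vector \(p=(p_1,\dots,p_k)\), defined jointly with \(X\), whose masses \(m_j:=\E p_j\) are positive. It need not be a function of \(X\). Its between-cluster variance, entropy deficit and \(\chi^2\)-information are
\[
V(X,p):=\sum_j\frac{\|\E[p_j(X-\E X)]\|^2}{m_j},\qquad
D(p):=\log k-\E H(p),\qquad
\chi(p):=\sum_j\frac{\Var p_j}{m_j}.
\]
We have \(0\le\chi(p)\le k-1\), and the Gibbs variational principle gives (Appendix~\ref{app:free})
\begin{equation}
\label{eq:variational}
\G_k(q)=\sup_p\{V(X,p)-T\,D(p)\}.
\end{equation}

\paragraph{The Global Split Problem.}
Fix a subspace \(\U\ne\{0\}\) of \(\R^d\), and let \(B\in\R^{d\times\ell}\) have orthonormal columns that span it. The squared structured distance \(W_{2,\U}^2(q_0,q)\) is the infimum of \(\E\|\Delta\|^2\) over pairs \((X,\Delta)\) with \(X\sim q_0\) and \(X+B\Delta\sim q\). The radius computed by \citet{bst}, which we call the \emph{local} split radius, is
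\[
\rho_{\mathrm s}(q_0):=\inf\{W_{2,\U}(q_0,q):\lambda_1(C(q))\ge T/2\}.
\]
Given a price \(\kappa\ge0\) for splitting, we define the \emph{global split radius} and the \emph{guaranteed radius} by
\begin{align*}
\rho_{k,\kappa}(q_0)&:=\inf\{W_{2,\U}(q_0,q):\G_k(q)>\kappa\},\\
\ur_{k,\kappa}(C_0)&:=\inf\{\rho_{k,\kappa}(q_0):C(q_0)=C_0\}.
\end{align*}
After a structured shift smaller than \(\rho_{k,\kappa}(q_0)\), no placement of \(k\) representatives saves more than \(\kappa\). The guaranteed radius is by definition the largest such certificate that can be issued from the covariance, which is the information that the local radius uses.

\section{Main Results: Global Split Radii and SDP Reformulations}

We begin by bounding the entropy of an assignment in terms of its \(\chi^2\)-information. Define \(\Psi:[0,\infty)\to\R\) by
\[
\Psi\bigl(4t(1-t)\bigr)=h(t)\quad(0\le t\le1),\qquad \Psi(n-1)=\log n\quad(n=2,3,\dots),
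\]
and by affine interpolation between positive integers. On \([0,1]\) it has the expansion
\begin{equation}
\label{eq:series}
\Psi(1-y)=\log2-\sum_{j\ge1}\frac{y^j}{2j(2j-1)}.
\end{equation}
Since \(c_2>c_3>\cdots\), the function \(\Psi\) is increasing and concave, with left derivative \(c_n\) at \(n-1\) for all \(n\ge2\).

\begin{lemma}
\label{lem:entropy}
Every assignment to \(k\ge2\) labels satisfies
\[
\E H(p)\le\Psi\bigl(k-1-\chi(p)\bigr).
\]
In particular, \(D(p)\ge c_k\,\chi(p)\).
\end{lemma}
\begin{proof}
See Appendix~\ref{app:entropy}.
\end{proof}

No lower bound on the masses \(m_j\) is assumed. This matters because the extremal assignments have masses tending to zero. To state the resulting bound on the gain, let
\[
g(\lambda):=\max_{0\le s\le1}\bigl\{\lambda s-T\bigl(\log2-\Psi(1-s)\bigr)\bigr\}.
\]
By \eqref{eq:series}, this convex function vanishes on \([0,T/2]\), increases strictly afterwards, and satisfies
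\begin{equation}
\label{eq:g}
(\lambda-T\log2)_+\le g(\lambda)\le(\lambda-T/2)_+.
\end{equation}

\begin{proposition}
\label{prop:gain}
For every \(k\ge2\) and \(C\succeq0\),
\begin{equation}
\label{eq:Phi}
\sup_{q:\,C(q)=C}\G_k(q)=\Phi_k(C):=\sum_{i=1}^{k-2}\bigl(\lambda_i(C)-c_{k-i+1}T\bigr)_++g\bigl(\lambda_{k-1}(C)\bigr).
\end{equation}
Hence all distributions with covariance \(C\) are globally stable if and only if \(\lambda_1(C)\le c_kT\).
\end{proposition}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

We describe shifts by the moment variables of \citet{bst}:
\[
\M(C_0):=\Bigl\{(K,S):\begin{pmatrix}C_0&K\\K^\top&S\end{pmatrix}\succeq0\Bigr\},\qquad
C_B(K,S):=C_0+KB^\top+BK^\top+BSB^\top,
\]
where \(K\) is \(d\times\ell\) and \(S\) is \(\ell\times\ell\). Their Proposition~3 shows that, for any \(X\) with covariance \(C_0\), the set \(\M(C_0)\) consists exactly of the pairs \((\Cov(X,\Delta),\Cov\Delta)\) of centered random vectors \(\Delta\) coupled with \(X\). Such a shift costs \(\tr S\), and \(X+B\Delta\) has covariance \(C_B(K,S)\). The gain is not determined by these moments, but the guaranteed radius still has an exact moment form.

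\begin{proposition}
\label{prop:moment}
For every \(k\ge2\), \(\kappa\ge0\) and \(C_0\succeq0\),
\[
\ur_{k,\kappa}(C_0)^2=\inf\bigl\{\tr S:(K,S)\in\M(C_0),\ \Phi_k(C_B(K,S))>\kappa\bigr\}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:moment}.
\end{proof}

\paragraph{The Guaranteed Radius.}
The constraint in Proposition~\ref{prop:moment} is nonconvex and involves several eigenvalues. The next lemma solves the problem of raising a sum of leading eigenvalues past a threshold.

\begin{lemma}
\label{lem:kyfan}
For \(C_0\succeq0\), \(\theta>0\) and an integer \(1\le r\le d\), the infimum of \(\tr S\) over \((K,S)\in\M(C_0)\) with \(\Lambda_r(C_B(K,S))>\theta\) equals
\begin{equation}
\label{eq:sdp}
\begin{aligned}
\eta_r(\theta):=\max_{\tau,\alpha\ge0,\ \Omega\succeq0}\quad&\tau\theta-r\alpha-\tr\Omega\\
\textup{subject to}\quad&
\begin{pmatrix}\alpha I_d+\Omega-\tau C_0&-\tau C_0^{1/2}B\\-\tau B^\top C_0^{1/2}&(1-\tau)I_\ell\end{pmatrix}\succeq0.
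\end{aligned}
\end{equation}
The same holds with \(\ge\theta\) in place of \(>\theta\).
\end{lemma}
\begin{proof}
See Appendix~\ref{app:kyfan}.
\end{proof}

For \(r=1\), replacing \((\alpha,\Omega)\) by \((\alpha+\tr\Omega,0)\) leaves two scalar variables. With \(\theta=T/2\), the substitution \(\eta=\tau\theta-\alpha\) then gives the SDP in Theorem~6 of \citet{bst}. We can now state the main result.

\begin{theorem}
\label{thm:main}
Let \(C_0\succeq0\) and \(\kappa\ge0\).
\begin{enumerate}
\item[(a)] Every \(q_0\) with covariance \(C_0\) satisfies
\[
\rho_{2,0}(q_0)^2=\rho_{\mathrm s}(q_0)^2=\eta_1(T/2).
\]
Moreover, \(\ur_{2,\kappa}(C_0)^2=\eta_1(\theta)\), where \(\theta\ge T/2\) solves \(g(\theta)=\kappa\).
\item[(b)] For every \(k\ge3\),
\[
\ur_{k,0}(C_0)^2=\eta_1\Bigl(T\log\frac{k}{k-1}\Bigr).
\]
\item[(c)] For \(k\ge3\), let
\[
R_k(\kappa):=\min_{1\le r\le\min\{k-1,d\}}\eta_r\Bigl(\kappa+T\log\frac{k}{k-r}\Bigr),\qquad
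\kappa_k:=T\Bigl(\frac{k-2}{2}-\log\frac k2\Bigr)>0.
\]
Then \(\ur_{k,\kappa}(C_0)^2=R_k(\kappa)\) if \(\kappa\le\kappa_k\). Equality holds for every \(\kappa\) if \(C_0\preceq\frac T2I_d\) and \(\ell\le k-2\). In all cases,
\[
R_k\bigl((\kappa-T/5)_+\bigr)\le\ur_{k,\kappa}(C_0)^2\le R_k(\kappa).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\paragraph{The Radius of an Individual Cluster.}
For \(k\ge3\), the guaranteed radius is a worst case over nominal distributions. For a tight cluster it is nevertheless close to the radius of that cluster, whatever its shape, because the shift itself can create a distant group.

\begin{corollary}
\label{cor:individual}
For \(k\ge3\) and every \(q_0\) with covariance \(C_0\),
\[
\sqrt{c_kT}-\sqrt{\lambda_1(C_0)}\le\ur_{k,0}(C_0)\le\rho_{k,0}(q_0)\le\sqrt{c_kT}.
\]
As \(C_0\to0\), the ratio \(\rho_{\mathrm s}(q_0)/\rho_{k,0}(q_0)\) tends to \((2c_k)^{-1/2}>\sqrt{(k-1)/2}\).
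\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Closing the remaining gap for a given cluster is intractable.

\begin{theorem}
\label{thm:hard}
Fix \(k\ge3\). Given a rational \(T\) and a stable, finitely supported \(q_0\) with rational points and weights, it is NP-hard to decide whether \(\rho_{k,0}(q_0)=0\). This holds however the subspace \(\U\ne\{0\}\) is chosen. In particular, approximating \(\rho_{k,0}(q_0)\) within any multiplicative factor is NP-hard.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\section{Numerical Illustrations}

The numbers below follow by arithmetic from our formulas and from the values reported by \citet{bst}. We ran no new experiments.

\paragraph{A stable cluster that should split.}
Let \(T=1\), and let \(q\) be a two-point distribution on \(\R\) with weights \(0.99\) and \(0.01\) and variance \(0.45\). It is stable. Give the light point its own label and divide the heavy point equally between two other labels. Then \eqref{eq:variational} gives
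\[
\G_3(q)\ge0.99\cdot0.45-\log\tfrac32-0.01\log2>0.03.
\]

\paragraph{S1--S3 benchmarks.}
For unrestricted shifts, \(\eta_1(\theta)=(\sqrt\theta-\sqrt{\lambda_1(C_0)})_+^2\). The guaranteed radius at \(\kappa=0\) is therefore the local radius minus \(\sqrt{T/2}-\sqrt{c_kT}\), truncated at zero. Table~\ref{tab:s} applies this to the smallest reported split radius in each benchmark. A zero means that the covariance alone cannot certify global stability.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
\hline
Dataset & \(k=2\) (local radius) & \(k=3\) & \(k=4\) & \(k=8\)\\
\hline
S1 & 115.6 & 93.3 & 61.6 & 7.5\\
S2 & 75.4 & 53.2 & 21.4 & 0\\
S3 & 28.8 & 6.6 & 0 & 0\\
\hline
\end{tabular}
\caption{Smallest guaranteed radii \(\ur_{k,0}\) at \(T=0.1\), without mass weighting, in units of \(10^{-3}\).}
\label{tab:s}
\end{table}

\paragraph{DIM64.}
For this benchmark at \(T=0.1\), \citet{bst} report certificates between \(0.0507\) and \(0.0536\), where each cluster's radius is weighted by the square root of its mass. One of the \(16\) clusters has mass at most \(1/16\). By Corollary~\ref{cor:individual}, its weighted global radius is at most \(\sqrt{c_kT/16}\) for every \(\U\). This is below \(0.0504\) for \(k=3\) and below \(0.0289\) for \(k=8\). Each of the certified balls thus contains a population in which a three-way split lowers the free energy.

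\section{Conclusion and discussion}

The two-variable split SDP certifies global optimality once its threshold is set to \(c_kT\), and no larger radius can be deduced from the covariance. With two representatives the local and global radii agree. With three or more they can differ, and the radius of an individual cluster becomes NP-hard to approximate. Proposition~\ref{prop:gain} does not refer to transport, so it also turns spectral bounds from other models of distribution shift into global certificates.

We have not found an exact SDP for \(\kappa>\kappa_k\) in general, where the nonlinear term \(g(\lambda_{k-1})\) can be active. Also, the extremal distributions for \(k\ge3\) contain rare, distant points. It would be useful to know the sharp threshold when the cluster and its displacements are bounded.

\appendix

\section{DA free energy}
\label{app:free}

For every \(x\), \(Y\) and probability vector \(p\),
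\[
-T\log\sum_je^{-\|x-y_j\|^2/T}\le\sum_jp_j\|x-y_j\|^2-TH(p),
\]
with equality at the Gibbs weights, which are positive. Hence \(\inf_Y\F_T(Y;q)\) is the infimum of the expected right-hand side over \(Y\) and over assignments. For a fixed assignment the best choice is \(y_j=\E[p_jX]/m_j\), with value \(\tr C(q)-V(X,p)-T\,\E H(p)\). Subtracting this from \(\F_T(Y_\mu;q)=\tr C(q)-T\log k\) gives \eqref{eq:variational}.

\section{Proof of the entropy inequality}
\label{app:entropy}

Let \(w:=\min_jm_j\), and put
\begin{equation}
\label{eq:x}
x:=k-1-\chi(p)=\sum_j\frac{\E[p_j(1-p_j)]}{m_j}.
\end{equation}
We must show that \(\E H(p)\le\Psi(x)\). The second claim of Lemma~\ref{lem:entropy} then follows from the supporting line of \(\Psi\) at \(k-1\) with slope \(c_k\).

We use induction on \(k\). The case \(x\le1\) is proved directly and includes the base case \(k=2\). For \(x>1\), the argument depends on whether \(w\) is above or below
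\[
w_0:=2/11.
\]

\subsection{Scalar estimates}

For \(0<a<1\), define
\[
L(a):=\frac{\log((1-a)/a)}{1-2a},\qquad b(a):=a(1-a)L(a),\qquad\beta(a):=h(a)-b(a),
\]
with \(L(1/2)=2\). The restriction of \(\Psi\) to \([0,1]\) has derivative \(L(a)/4\) at \(4a(1-a)\). So \(L\ge2\) by \eqref{eq:series}, and the tangent line at that point gives
\begin{equation}
\label{eq:tangent}
h(t)\le\beta(a)+L(a)\,t(1-t)\qquad(0\le t\le1).
\end{equation}
Since \(\KL(t\|a)=h(a)+h'(a)(t-a)-h(t)\), this is equivalent to the known bound
\begin{equation}
\label{eq:hoeffding}
\KL(t\|a)\ge b(a)\,\frac{(t-a)^2}{a(1-a)}.
\end{equation}
With \(u=\log((1-a)/a)\) we have \(b(a)=u/(2\sinh u)\). Thus \(b\) is symmetric about \(1/2\) and increasing on \((0,1/2]\).

For \(a<1/2\), differentiation and \(b(a)\ge2a(1-a)\) give
\[
\beta'(a)=\frac{1-2b(a)}{1-2a}\le1-2a.
\]
As \(\beta(0+)=0\), it follows that \(\beta(a)\le a\). Direct evaluation gives \(b(w_0)=\frac{18}{77}\log\frac92=0.3516\ldots\), \(\beta(w_0)=0.1225\ldots\) and \(w_0\log2=0.1260\ldots\). Since \(\beta'\le7/11<\log2\) on \([w_0,1/2)\), we obtain
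\begin{equation}
\label{eq:large}
b(w)>0.35>\tfrac12\log2,\qquad\beta(w)\le w\log2-0.003\qquad(w_0\le w\le1/2).
\end{equation}
For small masses we use the following estimate.

\begin{lemma}
\label{lem:binary}
Let \(\pi\in[0,1]\) be a random variable with mean \(w\in(0,w_0]\). Put
\[
\nu:=\frac{\E[\pi(1-\pi)]}{w(1-w)}\in[0,1],\qquad\sigma_n:=w\log(n-1)+c_n\nu-\E h(\pi).
\]
Then \(\sigma_3\ge0.01(w+\nu)\), and \(\sigma_n\ge0.09(1-\nu)w+\nu\KL(w\|1/n)\) for all integers \(n\ge4\).
\end{lemma}
\begin{proof}
For \(n\ge4\), take \(a=w\) in \eqref{eq:tangent} to get
\[
\E h(\pi)\le\beta(w)+\nu b(w)=(1-\nu)\beta(w)+\nu h(w)\le(1-\nu)w+\nu h(w).
\]
The claim follows from \(\KL(w\|1/n)=w\log(n-1)+c_n-h(w)\) and \(\log3>1.09\).

For \(n=3\), take \(a=2w/3\). This gives \(\E h(\pi)\le2w/3+\nu\,w(1-w)L(2w/3)\), where
\[
w(1-w)L(2w/3)=\frac{1-w}{1-4w/3}\cdot w\log\frac{3-2w}{2w}.
\]
The first factor is increasing. The second has derivative \(\log\frac{1-a}{a}-\frac1{1-a}\ge\log\frac{29}4-\frac{33}{29}>0\) on \((0,w_0]\). The product is therefore at most its value at \(w_0\), which is \(\frac{54}{275}\log\frac{29}{4}<0.39\). Finally, \(\log2-2/3>0.01\) and \(c_3-0.39>0.01\).
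\end{proof}

\subsection{The case \(x\le1\)}

Let \(\Psi_0\) equal \(\Psi\) on \([0,1]\) and continue with slope \(1/2\). It is concave, and its slope is everywhere at least \(1/2\). Put \(f(t):=\sqrt{t(1-t)}\) and \(z(p):=\sum_jf(p_j)\). We claim that every probability vector satisfies
\begin{equation}
\label{eq:pointwise}
H(p)\le\Psi_0\bigl(z(p)^2\bigr).
\end{equation}
Let \(a:=\min\{1/2,\,1-\max_jp_j\}\). The claim is trivial if \(a=0\), so assume \(a>0\). Set \(u:=2f(a)\) and \(\varphi(t):=-t\log t-uf(t)\). In terms of \(y=f(t)/t\), which decreases with \(t\),
\[
\frac{\varphi(t)}t=\log(1+y^2)-uy,\qquad\frac{d}{dy}\bigl(\log(1+y^2)-uy\bigr)=2f(t)-u.
\]
The derivative is nonpositive for \(t\le a\). Hence \(\varphi(t)\le t\varphi(a)/a\) and \(f(t)\ge tf(a)/a\) on \([0,a]\).

Either one coordinate of \(p\) equals \(1-a\) and the others sum to \(a\), or \(a=1/2\) and all coordinates are at most \(a\). In both cases, summation gives \(z:=z(p)\ge u\) and
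\[
H(p)-uz\le\varphi(a)+\varphi(1-a)=h(a)-u^2.
\]
Since \(h(a)=\Psi_0(u^2)\), we conclude that
\[
H(p)\le\Psi_0(u^2)+u(z-u)\le\Psi_0(u^2)+\tfrac12(z^2-u^2)\le\Psi_0(z^2).
\]
This proves \eqref{eq:pointwise}.

By Cauchy--Schwarz, \(z(p)^2\le\sum_jp_j(1-p_j)/m_j\). Jensen's inequality and \eqref{eq:x} now give \(\E H(p)\le\Psi_0(x)\), which equals \(\Psi(x)\) for \(x\le1\).

\subsection{The case \(x>1\), \(w\ge w_0\)}

Here \(k\ge3\). We first show that every probability vector \(p\) satisfies
\[
\KL(p\|m)\ge b(w)\sum_j\frac{(p_j-m_j)^2}{m_j}.
\]
The difference of the two sides attains its minimum in the interior of the simplex, because \(t\log t\) has slope \(-\infty\) at \(0\). At the minimizer, \(\log\xi_j-2b(w)\xi_j\) is independent of \(j\), where \(\xi_j:=p_j/m_j\). By strict concavity, the \(\xi_j\) take at most two values. If they take one, then \(p=m\). If they take two, grouping labels with equal \(\xi_j\) changes neither side. The inequality then follows from \eqref{eq:hoeffding}, since each group has mass \(a\in[w,1-w]\) and so \(b(a)\ge b(w)\).

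Taking expectations yields
\begin{equation}
\label{eq:balanced}
\E H(p)\le H(m)-b(w)\chi(p)=H(m)-b(w)(k-1-x).
\end{equation}
For fixed \(m\), the right-hand side is affine in \(x\in[1,k-1]\). As \(\Psi\) is concave, it suffices to compare the two at the endpoints. At \(x=k-1\) we have \(H(m)\le\log k\). At \(x=1\) and for \(k\ge4\), \eqref{eq:large} gives
\[
H(m)-(k-2)b(w)\le\log k-\tfrac{k-2}2\log2\le\log2.
\]
At \(x=1\) and for \(k=3\), it gives
\begin{equation}
\label{eq:three}
H(m)-b(w)\le h(w)+(1-w)\log2-b(w)\le\log2-0.003.
\end{equation}

\subsection{The case \(x>1\), \(w<w_0\)}
\label{app:small}

Assume that \(m_k=w\). We remove label \(k\). Let \(\E'\) be expectation under the probability measure with density \((1-p_k)/(1-w)\), and let \(p'_j:=p_j/(1-p_k)\) for \(j<k\). Under \(\E'\), this is an assignment to \(k-1\) labels with masses \(m'_j=m_j/(1-w)\). Let \(x'\) be its value of \eqref{eq:x}, and let \(\nu\) and \(\sigma_n\) be as in Lemma~\ref{lem:binary} with \(\pi=p_k\). The chain rule gives
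\begin{equation}
\label{eq:chainH}
\E H(p)=\E h(p_k)+(1-w)\,\E'H(p').
\end{equation}
We have \(1-p_j=1-p'_j+p_kp'_j\), and \(\sum_{j<k}(p'_j)^2/m'_j\ge1\) by Cauchy--Schwarz. Therefore
\begin{equation}
\label{eq:chainx}
\begin{aligned}
x&=x'+\E'\Bigl[p_k\sum_{j<k}\frac{(p'_j)^2}{m'_j}\Bigr]+\frac{\E[p_k(1-p_k)]}{w}\\
&\ge x'+\E[p_k(1-p_k)]\Bigl(\frac1{1-w}+\frac1w\Bigr)=x'+\nu.
\end{aligned}
\end{equation}
By induction, \(\E'H(p')\le\Psi(x')\).

Suppose first that \(x'\ge1\). The function
\[
y\mapsto\Psi(y+\nu)-(1-w)\Psi(y)-\E h(p_k)
\]
is concave between consecutive positive integers, because \(\Psi\) is affine there. At \(y=n-2\), for \(n\ge3\), it equals \(\sigma_n\ge0\). It is thus nonnegative at \(x'\), and \eqref{eq:chainH}--\eqref{eq:chainx} give \(\E H(p)\le\Psi(x'+\nu)\le\Psi(x)\).

Suppose now that \(x'<1\). Then \(\Psi(x')\le\log2-(1-x')/2\). Using \(\sigma_3\ge0\) and \((1-w)/2\ge9/22>c_3\), we get
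\[
\E H(p)\le\log2+c_3\nu-\frac{1-w}2(1-x')\le\log2+c_3(x'+\nu-1).
\]
Since \(x'+\nu\le\min\{x,2\}\) and \(x>1\), the right-hand side is at most \(\Psi(\min\{x,2\})\le\Psi(x)\). This completes the proof of Lemma~\ref{lem:entropy}.\qed

\section{Proofs for the split radii}

\subsection{Proof of Proposition~\ref{prop:gain}}
\label{app:gain}

Write \(\lambda_i=\lambda_i(C)\), and define
\begin{equation}
\label{eq:psi}
\psi(r):=\Lambda_r(C)-T\bigl(\log k-\Psi(k-1-r)\bigr),\qquad0\le r\le k-1.
\end{equation}
This function is concave with \(\psi(0)=0\), so its maximum is the integral of the positive part of its derivative. On \([i-1,i]\), for \(i\le k-2\), the derivative is the constant \(\lambda_i-c_{k-i+1}T\). The last unit interval contributes \(g(\lambda_{k-1})\). Hence \(\max\psi=\Phi_k(C)\).

\paragraph{Upper bound.}
Write \(X-\E X=C^{1/2}\xi\), where \(\xi\) is centered and \(\Cov\xi\preceq I\). For an assignment \(p\), let
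\[
Q:=\sum_j\frac{\E[p_j\xi]\,\E[p_j\xi]^\top}{m_j},\qquad\text{so that}\qquad V(X,p)=\tr(QC).
\]
For a unit vector \(v\), Cauchy--Schwarz gives both
\[
\bigl(\E[p_j\,v^\top\xi]\bigr)^2\le m_j\,\E[p_j(v^\top\xi)^2]
\qquad\text{and}\qquad
\bigl(\E[(p_j-m_j)\,v^\top\xi]\bigr)^2\le\Var p_j.
\]
The first bound implies \(Q\preceq I\). The second implies \(\|\E[p_j\xi]\|^2\le\Var p_j\), and so \(\tr Q\le\chi(p)\). Thus
\begin{equation}
\label{eq:V}
V(X,p)\le\Lambda_{\chi(p)}(C)\le\lambda_1\,\chi(p).
\end{equation}
By Lemma~\ref{lem:entropy}, \(V(X,p)-TD(p)\le\psi(\chi(p))\le\Phi_k(C)\).

\paragraph{Lower bound.}
The maximum of \(\psi\) is attained at some \(r=n+s\), where \(n\in\{0,\dots,k-2\}\), \(s\in[0,1]\), and \(s=0\) unless \(n=k-2\). Take independent variables \(\xi_1,\xi_2,\dots\) as follows. For \(i\le n\), let \(\xi_i=(\zeta_i-\delta)/\sqrt{\delta(1-\delta)}\), where \(\zeta_i\) is Bernoulli with mean \(\delta\). For \(i>n\), let \(\xi_i\) be a uniform sign. If \(v_i\) are orthonormal eigenvectors of \(C\), then \(X:=\sum_{i\le d}\sqrt{\lambda_i}\,\xi_iv_i\) has covariance \(C\).

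If some \(\zeta_i\) equals \(1\), assign the point to the first such label \(i\). Otherwise divide it among the last \(k-n\) labels: uniformly if \(n<k-2\), and with weights \((1\pm\sqrt s\,\xi_{k-1})/2\) if \(n=k-2\).

Label \(i\le n\) has mass \(\delta(1-\delta)^{i-1}\). Its component along \(v_i\) shows that it contributes at least \(\lambda_i(1-\delta)^i\) to \(V(X,p)\). If \(n=k-2\), the last two labels together contribute at least \(s\lambda_{k-1}(1-\delta)^n\). These bounds are trivial for indices above \(d\). Also \(\E H(p)=(1-\delta)^n\Psi(k-1-r)\). Letting \(\delta\downarrow0\) shows that the supremum in \eqref{eq:Phi} is at least \(\psi(r)\).

Finally, the \(\lambda_i\) are nonincreasing in \(i\) and the thresholds \(c_{k-i+1}T\) are increasing. Hence \(\Phi_k(C)=0\) exactly when \(\lambda_1\le c_kT\).\qed

\subsection{Proof of Proposition~\ref{prop:moment}}
\label{app:moment}

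Suppose that \(X\) has covariance \(C_0\) and that the law of \(X+B\Delta\) has gain above \(\kappa\). The pair \((K,S)=(\Cov(X,\Delta),\Cov\Delta)\) satisfies \(\tr S\le\E\|\Delta\|^2\), and \(\Phi_k(C_B(K,S))>\kappa\) by Proposition~\ref{prop:gain}. This proves one inequality.

For the other, we construct the shifted distribution first. Let \((K,S)\in\M(C_0)\), and suppose that \(C:=C_B(K,S)\) has \(\Phi_k(C)>\kappa\). By Proposition~\ref{prop:gain}, some \(Z\) with covariance \(C\) has gain above \(\kappa\). Moreover,
\[
\begin{pmatrix}C&K+BS\\(K+BS)^\top&S\end{pmatrix}
=\begin{pmatrix}I&B\\0&I\end{pmatrix}\begin{pmatrix}C_0&K\\K^\top&S\end{pmatrix}\begin{pmatrix}I&0\\B^\top&I\end{pmatrix}\succeq0.
\]
Thus \((K+BS,S)\in\M(C)\), and there is a centered \(\Delta\) with \(\Cov(Z,\Delta)=K+BS\) and \(\Cov\Delta=S\). The law \(q_0\) of \(Z-B\Delta\) has covariance \(C_0\) and satisfies \(\rho_{k,\kappa}(q_0)^2\le\tr S\).\qed

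\subsection{Proof of Lemma~\ref{lem:kyfan}}
\label{app:kyfan}

Put \(M:=C_0^{1/2}BB^\top C_0^{1/2}\). For \(\rho>0\), we first prove
\begin{equation}
\label{eq:minimax}
\max_{\substack{(K,S)\in\M(C_0)\\\tr S\le\rho^2}}\Lambda_r(C_B(K,S))=\inf_{t>0}\phi(t),\qquad
\phi(t):=\Lambda_r(C_0+tM)+\Bigl(1+\frac1t\Bigr)\rho^2.
\end{equation}

Given \((K,S)\), factor the block matrix so that \(C_0=AA^\top\), \(K=AJ^\top\) and \(S=JJ^\top\). Then \(C_B(K,S)=(A+BJ)(A+BJ)^\top\) has the same nonzero eigenvalues as
\[
(A+BJ)^\top(A+BJ)\preceq A^\top(I+tBB^\top)A+(1+1/t)\,J^\top J.
\]
The first matrix on the right has the same nonzero eigenvalues as \(C_0+tM\). On positive semidefinite matrices, \(\Lambda_r\) is monotone, subadditive and at most the trace. This proves ``\(\le\)'' in \eqref{eq:minimax}.

For the reverse inequality, suppose that \(M\ne0\). Then \(\phi\) is convex and tends to infinity at both ends of \((0,\infty)\), so it has a minimizer \(t\). Let \(\mathcal P\) be the set of rank-\(r\) orthogonal projections that maximize \(\tr(P(C_0+tM))\). By the subdifferential formula for a maximum, \(\rho^2/t^2\) lies in the convex hull of \(\{\tr(PM):P\in\mathcal P\}\). The members of \(\mathcal P\) differ only in the choice of a subspace of fixed dimension within the eigenspace of \(\lambda_r(C_0+tM)\). So \(\mathcal P\) is a Grassmannian and is connected. Hence some \(P\in\mathcal P\) has \(\tr(PM)=\rho^2/t^2\).

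Set \(J:=tB^\top C_0^{1/2}P\) and \((K,S):=(C_0^{1/2}J^\top,JJ^\top)\in\M(C_0)\). Then \(\tr S=\rho^2\), and
\[
\Lambda_r(C_B(K,S))\ge\|(C_0^{1/2}+BJ)P\|_F^2=\tr(PC_0)+2t\tr(PM)+\rho^2=\phi(t).
\]
If \(M=0\), let \(P\) project onto \(r\) leading eigenvectors of \(C_0\), and take any \(J=JP\) with \(\|J\|_F=\rho\). The same construction gives \(\Lambda_r(C_0)+\rho^2=\inf\phi\). This proves \eqref{eq:minimax}.

Now substitute \(t=\tau/(1-\tau)\), so that \(1+1/t=1/\tau\), and define
\[
C_\tau:=C_0+\frac{\tau}{1-\tau}M,\qquad\eta^\star:=\sup_{0\le\tau<1}\tau\bigl(\theta-\Lambda_r(C_\tau)\bigr)\ge0.
\]
If \(0<\rho^2<\eta^\star\), then \(\phi(t)<\theta\) for some \(t\). If \(\rho^2>\eta^\star\), then \(\phi(t)\ge\theta+\rho^2-\eta^\star\) for every \(t\). By \eqref{eq:minimax}, both infima in the lemma equal \(\eta^\star\).

It remains to identify \(\eta^\star\) with \eqref{eq:sdp}. For \(\tau<1\), a Schur complement turns the constraint into \(\alpha I+\Omega\succeq\tau C_\tau\). The minimum of \(r\alpha+\tr\Omega\) under this constraint is \(\tau\Lambda_r(C_\tau)\). It is attained when \(\alpha=\tau\lambda_r(C_\tau)\) and \(\Omega\) is the positive part of \(\tau C_\tau-\alpha I\). The value \(\tau=1\) is feasible only if \(M=0\), and then gives the limit of the values as \(\tau\uparrow1\). The maximum is attained because the feasible points with nonnegative objective form a nonempty compact set.\qed

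\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:individual}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) If \(\lambda_1(C(q))\le T/2\), then \(\G_2(q)=0\) by Proposition~\ref{prop:gain}. Otherwise the Hessian at \(Y_\mu\) has a negative eigenvalue, and \(\G_2(q)>0\). So \(\rho_{2,0}(q_0)\) and \(\rho_{\mathrm s}(q_0)\) are the distances to the events \(\lambda_1>T/2\) and \(\lambda_1\ge T/2\). Every pair in \(\M(C_0)\) is realized by a shift of \(q_0\), so Lemma~\ref{lem:kyfan} shows that both squared distances equal \(\eta_1(T/2)\). For the second claim, \(\Phi_2(C)>\kappa\) is equivalent to \(\lambda_1(C)>\theta\). Apply Proposition~\ref{prop:moment} and Lemma~\ref{lem:kyfan}.

(b) The same two results apply, since \(\Phi_k(C)>0\) is equivalent to \(\lambda_1(C)>c_kT\).

(c) Let \(\widehat\Phi(C)\) be the maximum of \eqref{eq:psi} over integers:
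\begin{align*}
\widehat\Phi(C)&:=\max_{r\in\{0,\dots,k-1\}}\Bigl\{\Lambda_r(C)-T\log\frac k{k-r}\Bigr\}\\
&\phantom{:}=\sum_{i=1}^{k-2}\bigl(\lambda_i(C)-c_{k-i+1}T\bigr)_++\bigl(\lambda_{k-1}(C)-T\log2\bigr)_+.
\end{align*}
The term \(r=0\) never exceeds \(\kappa\), and terms with \(r>d\) are smaller than the term \(r=d\). By Lemma~\ref{lem:kyfan},
\[
R_k(\kappa)=\inf\{\tr S:(K,S)\in\M(C_0),\ \widehat\Phi(C_B(K,S))>\kappa\}.
\]
In view of Proposition~\ref{prop:moment}, it remains to compare \(\Phi_k\) with \(\widehat\Phi\).

If \(\lambda_{k-1}(C)\le T/2\), then \(\Phi_k(C)=\widehat\Phi(C)\). If \(\lambda_{k-1}(C)>T/2\), the term \(r=k-2\) gives \(\Phi_k(C)\ge\widehat\Phi(C)>\kappa_k\). So the events \(\Phi_k>\kappa\) and \(\widehat\Phi>\kappa\) coincide for \(\kappa\le\kappa_k\).

Next suppose that \(C_0\preceq\frac T2I_d\) and \(\ell\le k-2\). The quadratic forms of \(C_B(K,S)\) and \(C_0\) agree on \(\U^\perp\), which has codimension \(\ell\). By Courant--Fischer, \(\lambda_{k-1}(C_B(K,S))\le T/2\) for every shift, and the events again coincide.

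In general, \eqref{eq:g} and \(\log2-1/2<1/5\) give \(\widehat\Phi\le\Phi_k\le\widehat\Phi+T/5\). We have also seen that \(\Phi_k>0\) implies \(\widehat\Phi>0\). Hence \(\widehat\Phi>\kappa\) implies \(\Phi_k>\kappa\), which implies \(\widehat\Phi>(\kappa-T/5)_+\). This gives the two-sided bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:individual}]
The triangle inequality for standard deviations gives
\[
\sqrt{\lambda_1(C_B(K,S))}\le\sqrt{\lambda_1(C_0)}+\sqrt{\tr S}.
\]
With Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:kyfan}, this proves the first inequality. The second holds by definition.

For the third, take \(X\sim q_0\), a unit vector \(v\in\U\), and an independent Bernoulli variable \(\zeta\) with mean \(\delta\). The shift to \(Z:=X+\rho v(\zeta-\delta)/\sqrt{\delta(1-\delta)}\) costs \(\rho^2\). Assign label \(1\) if \(\zeta=1\), and divide uniformly among the other labels if \(\zeta=0\). Then \(V(Z,p)\ge\rho^2(1-\delta)\) and \(D(p)=c_k+\delta\log(k-1)\). If \(\rho^2>c_kT\), the gain is positive for small \(\delta\).

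The same triangle inequality and the same shift give \(\sqrt{T/2}-\sqrt{\lambda_1(C_0)}\le\rho_{\mathrm s}(q_0)\le\sqrt{T/2}\). The limit of the ratio follows, and \(c_k<1/(k-1)\) gives the stated bound on it.
\end{proof}

\section{Proof of the hardness theorem}
\label{app:hard}

Throughout this section \(k\ge3\) is fixed. Implied constants, and the meaning of ``small'', depend only on \(k\). We first show that an assignment close to equality in \(D\ge c_k\chi\) has a label that is rare and almost deterministic.

\begin{lemma}
\label{lem:near}
If \(\varepsilon>0\) is small and \(D(p)<(1+\varepsilon)c_k\chi(p)\), then \(\chi(p)\le2\), and some label satisfies \(\Var(p_j)/m_j\ge1-O(\varepsilon)\).
\end{lemma}
\begin{proof}
We use the notation of Appendix~\ref{app:entropy}. Lemma~\ref{lem:entropy} and the supporting line of \(\Psi\) at \(k-2\) with slope \(c_{k-1}\) give \(D\ge c_k+c_{k-1}(\chi-1)\). As \(c_{k-1}>c_k\), the hypothesis forces \(\chi\le1+O(\varepsilon)\).

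Suppose that \(w\ge w_0\). By \eqref{eq:balanced}, \(D\ge\log k-H(m)+b(w)\chi\). For \(k\ge4\) this is at least \(0.35\chi\), whereas \(c_k<0.29\). For \(k=3\) it is at least \((c_3+0.003)\min\{\chi,1\}\), by \eqref{eq:three} and \(H(m)\le\log3\). Both bounds contradict the hypothesis for small \(\varepsilon\).

Thus \(w<w_0\), and we remove label \(k\) as in Appendix~\ref{app:small}. The relations \eqref{eq:chainH} and \eqref{eq:chainx} hold for every value of \(x\). Write \(D'\) and \(\chi'\) for the quantities of \(p'\) under \(\E'\). The two relations read
\[
D=\sigma_k+c_k(1-\nu)+(1-w)D',\qquad\chi\le\chi'+1-\nu.
\]
Since \(D'\ge c_{k-1}\chi'\), the hypothesis gives
\[
\sigma_k+\bigl[(1-w)c_{k-1}-(1+\varepsilon)c_k\bigr]\chi'<\varepsilon c_k(1-\nu).
\]
The bracket is nonnegative for small \(\varepsilon\). For \(k=3\) this follows from \(9/22>c_3\). For \(k\ge4\) it follows from \(w\le1/k\), because \(nc_n=\sum_{j\ge1}n^{1-j}/j\) is strictly decreasing for \(n\ge3\). Hence \(0\le\sigma_k<\varepsilon c_k(1-\nu)\), and in particular \(\nu<1\).

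Lemma~\ref{lem:binary} implies \(\sigma_k\ge\gamma(1-\nu)(w+\nu)\) for a constant \(\gamma>0\). This is immediate for \(k=3\). For \(k\ge4\), either \(w\ge1/(2k)\), so that \(w\ge(w+\nu)/(2k+1)\), or \(\KL(w\|1/k)\ge\KL(\frac1{2k}\|\frac1k)>0\). It follows that \(w+\nu=O(\varepsilon)\), and
\[
\Var(p_k)/m_k=(1-w)(1-\nu)\ge1-O(\varepsilon).\qedhere
\]
\end{proof}

\paragraph{The reduction.}
Given a nonzero \(a\in\mathbb Z^d\), it is NP-hard to decide whether \(a^\top z=0\) for some nonzero \(z\in\{0,1\}^d\). Indeed, \textsc{Subset Sum} with positive integers \citep{gj} reduces to this problem by appending the negative of the target. Let
\[
P:=I-\frac{aa^\top}{\|a\|^2},\qquad\varepsilon:=\frac{\gamma_0}{d\|a\|^2},\qquad N:=\lceil d/\varepsilon\rceil,\qquad\delta:=\frac d{N^2}\le\varepsilon^2,
\]
where \(\gamma_0>0\) is a small rational constant. Choose a rational \(T\) with
\[
1-\varepsilon/2\le c_kT\le1-\varepsilon/4.
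\]
Consider outcomes \(0,1,\dots,d\). Outcome \(i\ge1\) has probability \(1/N^2\) and gives \(X=NPe_i\). Outcome \(0\) has the remaining probability and gives \(X=0\). Let \(q_0\) be the law of \(X\). All these data can be computed in polynomial time.

We have \(\E XX^\top=P\), so \(C(q_0)\preceq I\). Since \(c_k<0.41\), we have \(T>2\), and \(q_0\) is stable. Its mean \(\mu_0=P\mathbf 1/N\) satisfies \(\|\mu_0\|\le\sqrt\delta\le\varepsilon\).

\paragraph{A solution makes the radius zero.}
Let \(z\) be a solution, so that \(Pz=z\). Assign label \(1\) to the outcomes in the support of \(z\), and divide all other outcomes uniformly among the remaining labels. Then \(m_1=\|z\|^2/N^2\le\delta\) and \(\E[p_1(X-\mu_0)]=z/N-m_1\mu_0\). The component of this vector along \(z/\|z\|\) is \((1-m_1)\sqrt{m_1}\). Therefore
\[
\G_k(q_0)\ge(1-\delta)^2-T\bigl(c_k+\delta\log(k-1)\bigr)\ge\varepsilon/4-O(\varepsilon^2)>0,
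\]
and \(\rho_{k,0}(q_0)=0\).

\paragraph{Without a solution the radius is positive.}
Suppose that there is no solution. We claim that every assignment, possibly depending on additional randomness, satisfies
\begin{equation}
\label{eq:no}
(1+\varepsilon)\,c_kV(X,p)\le D(p).
\end{equation}
Assume that \(p\) violates this. Since \(C(q_0)\preceq I\), each term of \(V=V(X,p)\) is at most the corresponding term of \(\chi=\chi(p)\). Thus
\[
c_k\chi\le D(p)<(1+\varepsilon)c_kV\le(1+\varepsilon)c_k\chi.
\]
So Lemma~\ref{lem:near} applies, and \(\chi-V\le\varepsilon V\le2\varepsilon\). For the label \(j\) that the lemma provides, it follows that
\[
\|\E[p_j(X-\mu_0)]\|^2/m_j\ge1-O(\varepsilon).
\]
Define \(y\in[0,1]^d\) by \(y_i:=\E[p_j\mid\text{outcome }i]\). Then \(\E[p_j(X-\mu_0)]=Py/N-m_j\mu_0\) and \(m_j\ge\|y\|_1/N^2\). Since \(\|\mu_0\|\le\varepsilon\), we get \(y\ne0\) and \(\|Py\|^2\ge(1-O(\varepsilon))\|y\|_1\). Equivalently,
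\[
\sum_iy_i(1-y_i)+\|y-Py\|^2=\|y\|_1-\|Py\|^2\le O(\varepsilon)\,\|y\|_1.
\]
Some \(y_i\) exceeds \(1/2\), because otherwise the first sum would be at least \(\|y\|_1/2\). Rounding \(y\) to the nearest point of \(\{0,1\}^d\) therefore gives a vector \(z\ne0\) with \(\|z-y\|^2\le\sum_iy_i(1-y_i)\). Hence
\[
\frac{(a^\top z)^2}{\|a\|^2}=\|z-Pz\|^2\le2\|z-y\|^2+2\|y-Py\|^2=O(\varepsilon d)=\frac{O(\gamma_0)}{\|a\|^2}.
\]
For small \(\gamma_0\), the integer \(a^\top z\) must vanish. This contradiction proves \eqref{eq:no}.

Now let \(Z=X+B\Delta\) with \(\E\|\Delta\|^2\le\rho^2\), and let \(p\) be any assignment. The map \(X\mapsto\sqrt{V(X,p)}\) is a seminorm. By \eqref{eq:V} and Lemma~\ref{lem:entropy}, \(V(B\Delta,p)\le\rho^2D(p)/c_k\). With \eqref{eq:no}, this gives
\[
\sqrt{V(Z,p)}\le\bigl((1+\varepsilon)^{-1/2}+\rho\bigr)\sqrt{D(p)/c_k}.
\]
By \eqref{eq:variational}, the law of \(Z\) has zero gain whenever \((1+\varepsilon)^{-1/2}+\rho\le\sqrt{c_kT}\). Consequently,
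\[
\rho_{k,0}(q_0)\ge\sqrt{1-\varepsilon/2}-(1+\varepsilon)^{-1/2}>0.
\]
Neither case depends on the choice of \(\U\). This proves Theorem~\ref{thm:hard}.\qed

\end{document}
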